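# Volume ratios for low-degree boolean quadric relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boolean quadric polytope $\mathscr P(G)$ equals its standard relaxation $\mathscr Q(G)$ only when $G$ is a forest, but Lee and Skipper found that the two have nearly equal volumes when $G$ is a long cycle. We ask whether a scarcity of short cycles always forces this, however the long cycles interlock. The answer depends on the degree. For all graphs of maximum degree at most 5, we prove that $\ln(\operatorname{vol}\mathscr Q(G)/\operatorname{vol}\mathscr P(G))$ lies between constant multiples of $\sum_C|C|^{-(2\pm\varepsilon)|C|}$, summed over the cycles of $G$. For these degrees, we (i) find the sharp girth threshold for the volume ratio to tend to 1, (ii) give the limiting volume root of $\mathscr P(G)$ in closed form for regular graphs of large girth, and (iii) show that for a random regular graph, $\mathscr P(G)$ fills almost all of the odd-cycle relaxation. In contrast, when the average degree is at least 11, $\mathscr P(G)$ is an exponentially small part of $\mathscr Q(G)$, whatever the girth.

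**Keywords:** volume, boolean quadric polytope, odd-cycle inequalities, girth, non-backtracking walk, random regular graph

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges, and put $d:=n+m$. The *boolean quadric polytope* $\mathscr P(G)\subset\mathbb R^d$ is the convex hull of the points $(x,y)$ with $x\in\{0,1\}^V$ and $y_{ij}=x_ix_j$ for $ij\in E$. Its standard relaxation $\mathscr Q(G)$ consists of the points with $x\in[0,1]^V$ and

$$
\max\{0,\,x_i+x_j-1\}\le y_{ij}\le\min\{x_i,x_j\}\qquad(ij\in E).\tag{1}
$$

Between them lies the *odd-cycle relaxation* $\mathscr M(G)$, the set of points of $\mathscr Q(G)$ whose restriction to each cycle $C$ lies in $\mathscr P(C)$. It is described by (1) and Padberg's odd-cycle inequalities. We have $\mathscr P=\mathscr Q$ exactly for forests, and $\mathscr P=\mathscr M$ exactly for series-parallel graphs (see [13] and [3]).

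Comparing relaxations by volume goes back to Lee and Morris [11], who used $d$-th roots of volumes. Ko, Lee and Steingrímsson [9] computed $\operatorname{vol}\mathscr Q(K_n)$. Lee and Skipper [12] showed that for a cycle with $\ell$ edges, $\mathscr Q\setminus\mathscr P$ has volume only $2^{\ell-2}/(2\ell)!$. From this and from experiments on cactus graphs, they suggested that short cycles matter more than long ones.

The closest earlier work is that of Lee [10]. He proved that in any graph, the inequalities of one $\ell$-cycle remove at most a fraction $2^{\ell-1}/\ell!$ of $\mathscr Q(G)$. He deduced that $\operatorname{vol}\mathscr P/\operatorname{vol}\mathscr Q\ge1-\sum_C2^{|C|-1}/|C|!$ for series-parallel graphs. Jha and Nechita [8] studied the ratio on slices with $x$ fixed. Avis, Devroye and Deza [1] compared the cut polytope with its relaxations for complete graphs and several sparse families.

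Outside the series-parallel class, bounds for single cycles control only $\mathscr M(G)$. Every graph of minimum degree 3 has further facets, and optimizing over $\mathscr P(G)$ is NP-hard already for cubic graphs. This leads to our question: *if $G$ has few short cycles, must $\mathscr P(G)$ fill most of $\mathscr Q(G)$?* Write

$$
\operatorname{gap}(G):=\ln\frac{\operatorname{vol}\mathscr Q(G)}{\operatorname{vol}\mathscr P(G)}.
$$

Our main result, Theorem 9, is that for maximum degree at most 5,

$$
K^{-1}\sum_C|C|^{-(2+\varepsilon)|C|}\le\operatorname{gap}(G)\le K\sum_C|C|^{-(2-\varepsilon)|C|},
$$

where $K$ depends only on $\varepsilon>0$. So the cycles account for the gap even on expanders. The proof of the upper bound uses no facets. It takes a random point of $\mathscr Q(G)$ and constructs binary random variables having that point as their moments.

Throughout, $\Pr$ and $\mathbb E$ refer to a uniformly random $(x,y)\in\mathscr Q(G)$, and we ignore null sets. We put $u_i:=2\min\{x_i,1-x_i\}$, and $u_e:=\min\{u_i,u_j\}$ for an edge $e=ij$. We start from a known description of this distribution (see [9], [12] and [10]).

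**Lemma 1.** *Given $x$, the $y_e$ are independent and uniform on intervals of lengths $u_e/2$. The vector $(u_i)$ has density proportional to $\prod_eu_e$ on $[0,1]^V$, and*

$$
\operatorname{vol}\mathscr Q(G)=2^{-m}\int_{[0,1]^V}\prod_{e\in E}u_e\,du .
$$

*Proof.* The interval in (1) has length $u_e/2$, and the map $x_i\mapsto u_i$ preserves Lebesgue measure on $[0,1]$. ∎

In §2, we pass to Gaussian correlations and estimate their distribution. In §3, we give a criterion for such correlations to be consistent. In §4, we estimate how often the criterion fails, and in §5 we prove the main result. In §6, we obtain the girth threshold and the closed forms. In §7, we treat random regular graphs. In §8, we show that the answer to our question is negative from degree 11 on. Degrees 6 through 10 remain open, and we discuss them in §9.

Paths and cycles have no repeated vertices. A walk is *non-backtracking* if it never uses the same edge twice in succession. We write $\nu_\ell(G)$ for the number of $\ell$-cycles of $G$, and $\varphi$ and $\Phi$ for the standard normal density and distribution function.

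## 2. Gaussian coordinates

We produce binary variables by thresholding Gaussians. This is the tetrachoric method of statistics (see [4]). When all $x_i=1/2$, it is the rounding of Goemans and Williamson [6], whose angular coordinates are also used in [1].

Put $h_i:=\Phi^{-1}(x_i)$. Let $y(\psi)$ be the probability that two jointly normal standard variables with correlation $\sin\psi$ are at most $h_i$ and $h_j$, respectively. Plackett's identity [14] gives

$$
y'(\psi)=\frac1{2\pi}\exp\left(-\frac{h_i^2}2-\frac{(h_j-h_i\sin\psi)^2}{2\cos^2\psi}\right).\tag{2}
$$

As $\psi$ runs from $-\pi/2$ to $\pi/2$, the value $y(\psi)$ increases through the whole interval (1). So each edge $e=ij$ has a unique $\psi_e$ with $y(\psi_e)=y_e$. Define

$$
r_e:=\sin\psi_e,\qquad c_e:=\cos\psi_e,\qquad w_e:=\tan^2\frac{\psi_e}2=\frac{1-c_e}{1+c_e}.
$$

**Lemma 2.** *If there are unit vectors $\xi_i$ with $\langle\xi_i,\xi_j\rangle=r_{ij}$ for all $ij\in E$, then $(x,y)\in\mathscr P(G)$.*

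*Proof.* Let $Z$ be a standard Gaussian vector in the span of the $\xi_i$, and let $X_i$ be the indicator of $\langle Z,\xi_i\rangle\le h_i$. Then $X_i$ has mean $x_i$, and $X_iX_j$ has mean $y_{ij}$. ∎

In degree 5, a path can be continued in four ways, so we will need $w_e$ to have mean below $1/4$. If $\psi_e$ were uniform, the mean would be $4/\pi-1\approx0.273$. The next lemma gains the difference from the randomness of $x$. From now on, $\eta:=1/4000$.

**Lemma 3.** *Let $G$ have maximum degree at most 5, and let $T$ be a tree in $G$ with $q\ge1$ edges. Then, for all $s>0$,*

$$
\mathbb E\prod_{e\in T}w_e^{1-2\eta}\le4^{-q}
\qquad\text{and}\qquad
\Pr\Big(\sum_{e\in T}c_e\le s\Big)\le\Big(\frac{8s}q\Big)^{2q}.
$$

*Proof.* Fix an edge $e=ij$. Condition on all coordinates except $x_j$ and the $y$-coordinates of the edges at $j$. We show that the conditional expectations always satisfy

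$$
\mathbb E\,w_e^{1-2\eta}\le\frac14,\qquad \mathbb E\exp(-zc_e)\le\frac{20}{z^2}\quad(z>0).\tag{3}
$$

These bounds multiply over $T$, as we see by removing one leaf $j$ at a time. This gives the first claim, and Markov's inequality with $z=q/s$ gives the second.

*Step 1: the density of $|\psi_e|$.* Put $u(t):=2\Phi(-|t|)$, and

$$
J(t):=\varphi(t)\prod_{k\sim j,\ k\ne i}\min\{u(t),u_k\},\qquad
R(c,t):=\int_{\mathbb R}J(t+s)\exp\Big(-\frac{s^2}{2c^2}\Big)ds .
$$

Integrate out the other edges at $j$, and change variables from $(x_j,y_e)$ to $(h_j,\psi_e)$. By (2), the density of $\psi_e$ is proportional to $R(\cos\psi,h_i\sin\psi)$.

The function $R$ increases with $c$. It is also even in $t$ and nonincreasing in $|t|$, being a convolution of two functions with these properties. So the density $f$ of $|\psi_e|$ is proportional to $R(\cos\psi,|h_i|\sin\psi)$, and it is nonincreasing on $[0,\pi/2]$.

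*Step 2: decay near $\pi/2$.* We claim that

$$
R(\sigma,t)\ge0.3\,J(t)\qquad\text{for }\sigma\ge1/2.\tag{4}
$$

We may assume that $t\ge0$. If $t\ge1/4$, then $J(t+s)\ge J(t)$ for $-1/2\le s\le0$, and $\int_0^{1/2}\exp(-2s^2)\,ds\ge5/12$.

Now let $t\le1/4$. On $[0,\infty)$ the function $u$ is convex, with $|u'|\le0.8$. So $u(t)\ge0.8$, and $u(t+|s|)\ge(1-|s|)u(t)$. The ratio $\varphi/u$ is nondecreasing on $[0,\infty)$, and so is each $\min\{u,u_k\}/u$. Since $J$ has at most five factors, $J(t+s)\ge(1-|s|)^5J(t)$ for $|s|\le1$. Finally,

$$
\int_{-1}^1(1-|s|)^5(1-2s^2)\,ds=\frac{13}{42}>0.3 .
$$

This proves (4).

For $c\le1/9$, choose $\sigma\ge1/2$ with $\sigma^2+c^2=(3/5)^2$. Convolving (4) with $\exp(-s^2/(2c^2))$ gives

$$
0.3\,R(c,t)\le\sqrt{2\pi}\,\frac{\sigma c}{3/5}\,R(3/5,t),
$$

and so $R(c,t)\le9c\,R(3/5,t)$. Let $\psi_0:=\arccos(3/5)=0.927\ldots$ and $f_0:=f(\psi_0)$. By the monotonicity in Step 1,

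$$
f(\psi)\le f_0\min\{1,9\cos\psi\}\qquad\text{for }\psi\ge\psi_0 .\tag{5}
$$

*Step 3: integration.* The function $w=\tan^2(\psi/2)$ crosses $1/4$ at $\psi_0$. Its average on $[0,\psi_0]$ is $1/\psi_0-1<0.08$. Put $f_1:=\int_0^{\psi_0}(f-f_0)$, so that $f_1+\pi f_0/2\ge1$. Since $w$ increases and $f-f_0$ does not, Chebyshev's integral inequality gives

$$
\int_0^{\psi_0}\big(w-\tfrac14\big)(f-f_0)\,d\psi\le-0.17f_1 .
$$

With $\theta=\pi/2-\psi$, we have $\cos\psi\le\theta$ and $w\ge1-2\theta$. Hence

$$
\begin{aligned}
\int_0^{\pi/2}\big(w-\tfrac14\big)\min\{1,9\cos\psi\}\,d\psi
&\le2-\frac{5\pi}8-\int_0^{1/9}\big(\tfrac34-2\theta\big)(1-9\theta)\,d\theta\\
&=2-\frac{5\pi}8-\frac{73}{1944}<-0.001 .
\end{aligned}
$$

Together with (5), these estimates yield

$$
\mathbb E\,w_e-\tfrac14\le-0.17f_1-0.001f_0\le-0.0006 .
$$

As $w^{1-2\eta}\le w+2\eta$, the first bound of (3) follows.

For the second, note that $f_0\le1/\psi_0$. On $\psi\ge\psi_0$, with $c=\cos\psi$, we therefore have $f\le10c$ and $|d\psi/dc|\le5/4$. This range contributes at most $12.5/z^2$. The rest contributes at most $\exp(-3z/5)\le6/z^2$. ∎

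## 3. Walks

We now construct the vectors needed in Lemma 2. The idea of building vectors from a non-backtracking random walk is taken from Banks and Trevisan [2], who follow [15]. A related construction for regular graphs of large girth is in [16]. Here we must match a prescribed inner product on every edge, and some of the targets are very close to $\pm1$. For that purpose, we give the edges lengths and run the walk in continuous time.

**Lemma 4.** *Let $G$ be any graph, with numbers $t_e\in[0,1]$ and lengths $a_e\in(0,\pi]$ on its edges. Suppose that*

1. *the sum of $\prod_{e\in\gamma}t_e^2$ over all finite non-backtracking walks $\gamma$ is finite, with edges counted with multiplicity;*
2. *every cycle has $a$-length at least $3\pi$.*

*Then for any $\rho\in\mathbb R^E$ with*

$$
|\rho_e|\le\frac{2t_e}{1+t_e^2}\max\Big\{0,\,1-\frac{a_e^2}2\Big\},\tag{6}
$$

*there are unit vectors $\xi_i$ with $\langle\xi_i,\xi_j\rangle=\rho_{ij}$ for $ij\in E$. Moreover, vertices at $a$-distance at least $2\pi$ receive orthogonal vectors.*

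*Proof.* Let $N_i$ be the part of the sum in condition 1 that comes from walks starting at $i$, including the empty walk. Let $N_{i,e}\ge1$ be the part of $N_i$ from walks that do not begin with $e$. For $e=ij$ we have $N_i=N_{i,e}+t_e^2N_{j,e}$. So we can define $\beta_{i,e}\in[0,\pi/2)$ by

$$
\sin^2\beta_{i,e}=t_e^2N_{j,e}/N_i,\qquad\cos^2\beta_{i,e}=N_{i,e}/N_i .
$$

Then $\sum_{e\ni i}\sin^2\beta_{i,e}=1-1/N_i<1$, and

$$
\sin(\beta_{i,e}+\beta_{j,e})=\frac{t_e(N_{i,e}+N_{j,e})}{\sqrt{N_iN_j}}
\ge\frac{2t_e(N_{i,e}+N_{j,e})}{N_i+N_j}=\frac{2t_e}{1+t_e^2}.
$$

Let $F(s):=\sqrt{2/\pi}\,\sin s$ on $[0,\pi]$, and $F:=0$ elsewhere. Both $F$ and $F'$ have $L^2$-norm 1, so

$$
F^*(a):=\int F(s)F(s+a)\,ds=1-\tfrac12\|F(\cdot+a)-F\|_2^2\ge\max\{0,1-a^2/2\}.
$$

By (6) and continuity, we can multiply the two angles of each edge by a common factor in $[-1,1]$ so that

$$
\sin(\beta_{i,e}+\beta_{j,e})\,F^*(a_e)=\rho_e .\tag{7}
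$$

The sums $\sum_{e\ni i}\sin^2\beta_{i,e}$ stay below 1. Attach to each $i\in V$ a pendant edge of length $\pi$, with an angle at $i$ that brings the sum to 1.

For a non-backtracking walk $\gamma=(v_0,e_1,v_1,\ldots,e_q,v_q)$ in the enlarged graph, with $v_0\in V$ and $q\ge1$, put

$$
\alpha(\gamma):=\sin\beta_{v_0,e_1}\prod_{p=1}^{q-1}\frac{\sin\beta_{v_p,e_{p+1}}}{\cos\beta_{v_p,e_p}} .
$$

At each step, the squares of the available factors sum to 1. So $\alpha(\gamma)^2$ is the probability that a certain random non-backtracking walk from $v_0$ begins with $\gamma$. This walk stops only after traversing a pendant edge. At unit speed, it therefore runs for time at least $\pi$.

Let $\Gamma$ be a disjoint union of open intervals, one of length $a_e$ for each *direction* of each edge $e$ of the enlarged graph. A *route* from $i$ to $p\in\Gamma$ is a non-backtracking walk $\gamma$ from $i$, cut off at the point $p$ of its last directed edge, whose length $s$ up to $p$ is less than $\pi$.

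Two routes from $i$ to $p$ have total length below $2\pi$. Their union is thus a tree, and they coincide. Define $\xi_i\in L^2(\Gamma)$ by $\xi_i(p):=\alpha(\gamma)F(s)$ if there is a route from $i$ to $p$, and by $\xi_i(p):=0$ otherwise. For almost every $s\in(0,\pi)$, the routes of length $s$ have total probability 1. Hence $\|\xi_i\|=1$. Vertices at distance at least $2\pi$ have vectors with disjoint supports.

Now let $e=ij\in E$, and suppose that there are routes to $p$ from both $i$ and $j$. Together with $e$, they have total length below $3\pi$, so their union is a tree. Both routes reach $p$ in the same direction, so one of them is $e$ followed by the other.

The routes from $j$ of a given length that do not begin with $e$ have total probability $\cos^2\beta_{j,e}$. Prefixing $e$ multiplies $\alpha$ by $\sin\beta_{i,e}/\cos\beta_{j,e}$ and adds $a_e$ to the length. These routes therefore contribute $\sin\beta_{i,e}\cos\beta_{j,e}\,F^*(a_e)$ to $\langle\xi_i,\xi_j\rangle$. Adding the symmetric term and using (7), we get $\rho_e$. ∎

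## 4. Paths

In this section, we reduce the hypotheses of Lemma 4 to one event at each vertex. The farther the vertex is from short cycles, the more likely its event will be.

Let $G$ have maximum degree at most 5, and let $H$ be a spanning subgraph of $G$. Except in §7, we will take $H=G$. Edges, paths, cycles and distances in this section are those of $H$, while the random point is still drawn from $\mathscr Q(G)$. Fix $0<\delta\le1/7$, and let $\lambda_0$ be a sufficiently large constant depending only on $\delta$. Define

$$
\lambda(v):=\min_C\big(\operatorname{dist}(v,C)+|C|\big),\qquad U:=\{v:\lambda(v)<\lambda_0\}.
$$

A non-backtracking walk from $v$ with fewer than $\lambda(v)$ edges is a path. At most $5^j|C|$ vertices are at distance $j$ from $C$. So, for every $p\ge1$,

$$
\sum_{v:\,\lambda(v)<\infty}\lambda(v)^{-p\lambda(v)}\le\sum_C|C|^{1-p|C|}\sum_{j\ge0}\frac{5^j}{j!}\le150\sum_C|C|^{1-p|C|}.\tag{8}
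$$

Put $\tau_e:=\operatorname{artanh}c_e$, so that $w_e=\exp(-2\tau_e)$ and $|r_e|=1/\cosh\tau_e$. Call $e$ *weak* if $\tau_e\ge2/\eta$. A weak edge has $c_e\ge1/2$, $|r_e|\le1/10$ and $w_e^{1-\eta}\le1/10$. For a path $\gamma$, write $c(\gamma):=\sum_{e\in\gamma}c_e$ and $w(\gamma):=\prod_{e\in\gamma}w_e$.

We assign to each vertex an integer $k(v)$ and an event $A_v$.

- If $v\in U$, then $k(v):=1$, and $A_v$ says that all edges at $v$ are weak.
- If $\lambda(v)=\infty$, then $k(v):=n$, and $A_v$ always holds.
- Otherwise, $k(v):=\lfloor(1-\delta)\lambda(v)\rfloor$, and $A_v$ says that the paths $\gamma$ from $v$ with $k(v)$ edges satisfy

$$
\text{(a)}\quad c(\gamma)\ge\lambda(v)^\delta\ \text{ for each }\gamma,
\qquad\qquad
\text{(b)}\quad\sum_\gamma w(\gamma)^{1-\eta}\le\tfrac12 .
$$

**Lemma 5.** *If every $A_v$ holds, then there are unit vectors with $\langle\xi_i,\xi_j\rangle=r_{ij}$ for all edges of $H$. If also $U=\emptyset$, they can be chosen so that $\xi_i\perp\xi_j$ unless some path $\gamma$ from $i$ to $j$ has $c(\gamma)<2\pi/\eta$.*

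*Proof.* We apply Lemma 4 to $H$, with $t_e^2:=w_e^{1-\eta}$ and

$$
(a_e,\rho_e):=\begin{cases}
(\eta c_e,\ r_e)&\text{if $e$ has no end in $U$,}\\
(\eta c_e,\ \sqrt2\,r_e)&\text{if $e$ has one end in $U$,}\\
(\pi,\ 0)&\text{if $e$ has both ends in $U$.}
\end{cases}
$$

For each $v$, the non-backtracking walks from $v$ with $k(v)$ edges have total weight at most $1/2$. Any non-backtracking walk splits into consecutive walks of this kind, followed by a remainder with fewer than $\max_vk(v)$ edges. So the sum in condition 1 is bounded by a geometric series.

A cycle inside $U$ has $a$-length at least $3\pi$. A cycle through some $v\notin U$ contains a path from $v$ with $k(v)$ edges. By (a), its $a$-length is at least $\eta\lambda_0^\delta\ge3\pi$. This gives condition 2.

To check (6), note that

$$
\frac{2t_e}{1+t_e^2}=\frac1{\cosh((1-\eta)\tau_e)}\ge|r_e|\cosh(\eta\tau_e).
$$

By concavity, $\eta c_e\le\tanh(\eta\tau_e)$, and so $1-(\eta c_e)^2/2\ge1/\cosh(\eta\tau_e)$. This settles the edges with no end in $U$. An edge with one end in $U$ is weak, and $(1-\eta^2/2)\cosh2>\sqrt2$.

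Let $\xi'_i$ be the vectors supplied by Lemma 4. Consider the $U\times U$ matrix with unit diagonal, entries $2r_e$ on the edges inside $U$, and zeros elsewhere. It is diagonally dominant, so it is the Gram matrix of unit vectors $\xi''_i$. Take $\xi_i:=(\xi'_i\oplus\xi''_i)/\sqrt2$ for $i\in U$, and $\xi_i:=\xi'_i\oplus0$ otherwise. ∎

**Lemma 6.** *If $\lambda:=\lambda(v)$ is finite and $v\notin U$, then $A_v$ fails with probability at most $\lambda^{-(2-4\delta)\lambda}$.*

*Proof.* Write $k:=k(v)$, and let $\gamma$ range over the paths from $v$ with $k$ edges. By Lemma 3, (a) fails with probability at most

$$
5^k(8\lambda^\delta/k)^{2k}=\lambda^{-(2(1-\delta)^2-o(1))\lambda}\qquad(\lambda\to\infty).\tag{9}
$$

For (b), we bound the $k$-th moment of $W:=\sum_\gamma w(\gamma)^{1-2\eta}$. Put $b:=\lceil4/\delta\rceil$. We claim that every set $S$ of at most $k^2$ vertices, with $v\in S$, satisfies

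$$
\sum_\gamma4^{-|V(\gamma)\setminus S|}\le(2k^2)^b .\tag{10}
$$

Every cycle in the ball of radius $k$ about $v$ has at least $\delta\lambda$ edges. So a path in that ball with at most $\delta\lambda/3$ edges is determined by its ends. Cut $\gamma$ at fixed positions into at most $b$ blocks, each with at most $\delta\lambda/3$ edges.

Consider a block with a given initial vertex $v'$. Its part up to its last vertex in $S\cup\{v'\}$ is determined by that vertex, which leaves at most $k^2+1$ choices. If $q\ge1$ edges remain, they can be chosen in at most $5\cdot4^{q-1}$ ways, and they contribute the factor $4^{-q}$. So the sum over one block is at most $\frac54(k^2+1)\le2k^2$. This proves (10).

Now expand $W^k$ as a sum over tuples $(\gamma_1,\ldots,\gamma_k)$. The union of these paths is connected, and every $w_e\le1$. Applying Lemma 3 to a spanning tree of the union gives

$$
\mathbb E\prod_{p=1}^kw(\gamma_p)^{1-2\eta}\le\prod_{p=1}^k4^{-|V(\gamma_p)\setminus S_p|},
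\qquad S_p:=\{v\}\cup V(\gamma_1)\cup\dots\cup V(\gamma_{p-1}).
$$

Summing over $\gamma_k,\ldots,\gamma_1$ in turn and using (10), we find that $\mathbb E\,W^k\le(2k^2)^{bk}$.

If (a) holds, then $w(\gamma)\le\exp(-2\lambda^\delta)$ for each $\gamma$. If (b) then fails, we must have $W\ge\frac12\exp(2\eta\lambda^\delta)$. For large $\lambda$, this has probability at most

$$
\Big(2(2k^2)^b\exp(-2\eta\lambda^\delta)\Big)^k\le\exp(-\eta\lambda^{1+\delta}).
$$

Add this to (9), and note that $2(1-\delta)^2>2-4\delta$. ∎

## 5. Cycles

A union bound over the events $A_v$ is useful only when the gap is small. To cover all graphs, we use Harris's inequality [7]: increasing events of independent real random variables are positively correlated.

**Lemma 7.** *For every $\varepsilon>0$ there is a $K$ such that every graph of maximum degree at most 5 has $\operatorname{gap}(G)\le K\sum_C|C|^{-(2-\varepsilon)|C|}$.*

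*Proof.* We may assume that $\varepsilon\le1$. Use §4 with $H=G$ and $\delta=\varepsilon/7$. The constants $K_0,K_1,K_2$ below depend only on $\delta$.

Given $x$, the $c_e$ are independent, and each $A_v$ is increasing in them. Put $Y_v:=-\ln\Pr(A_v\mid x)$. Lemmas 2 and 5, followed by the inequalities of Harris and Jensen, give

$$
\operatorname{gap}(G)\le-\ln\Pr\Big(\bigcap_vA_v\Big)\le-\ln\mathbb E\exp\Big(-\sum_vY_v\Big)\le\sum_v\mathbb E\,Y_v .\tag{11}
$$

If $\lambda(v)=\infty$, then $Y_v=0$. So let $\lambda:=\lambda(v)$ be finite.

The event $A_v$ holds if all edges in the ball of radius $k(v)$ about $v$ are weak. The conditional density of $y_{ij}$ is at least 1 on its interval, so (2) gives

$$
-\ln\Pr(ij\text{ is weak}\mid x)\le K_0+h_i^2+h_j^2 .
$$

By Lemma 1, the density of $u_i$ is nondecreasing. Hence $|h_i|$ is stochastically dominated by the absolute value of a standard normal variable. Summing over the edges of the ball, we obtain

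$$
\big(\mathbb E\,Y_v^{1/\delta}\big)^\delta\le K_15^\lambda .\tag{12}
$$

Let $q:=1-\Pr(A_v)$. Where $\Pr(A_v\mid x)\ge1/2$, we have $Y_v\le2(1-\Pr(A_v\mid x))$. The remaining $x$ have probability at most $2q$. By Hölder's inequality,

$$
\mathbb E\,Y_v\le2q+K_15^\lambda(2q)^{1-\delta}\le K_2\,\lambda^{-(2-6\delta)\lambda}.
$$

The last step uses Lemma 6 when $v\notin U$, and only $\lambda<\lambda_0$ when $v\in U$. Now substitute in (11) and apply (8) with $p=2-6\delta$. ∎

For the reverse bound, we use the following fact from [12, §5]. An odd-cycle inequality of an $\ell$-cycle $C$ cuts from $\mathscr Q(C)$ a simplex of volume $1/(2(2\ell)!)$, and the vertex that it removes has all $x_i=1/2$.

**Lemma 8.** *If $G$ has maximum degree at most 5, then for every $\ell\ge3$,*

$$
\operatorname{gap}(G)\ge\frac{\nu_\ell(G)}{2\ell\cdot160^\ell\,(2\ell)!}.
$$

*Proof.* Let $C$ be an $\ell$-cycle. Condition on the coordinates of all vertices and edges disjoint from $C$. The $2\ell$ coordinates of $C$ then have a density on $\mathscr Q(C)\subset[0,1]^{2\ell}$ proportional to $\prod u_e$, taken over the at most $3\ell$ other edges that meet $C$. Where $u_i\ge1/2$ for all $i\in V(C)$, this density is at least $2^{-3\ell}$ times its maximum, and so at least $2^{-3\ell}$.

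Shrink the simplex above by the factor $1/2$ towards its removed vertex. The result lies in the region where all $u_i\ge1/2$. So $C$ has a violated inequality with conditional probability at least $2^{-5\ell-1}/(2\ell)!$.

A greedy choice gives at least $\nu_\ell(G)/(\ell5^\ell)$ vertex-disjoint $\ell$-cycles. Expose their coordinates one cycle at a time, and use $1-p\le\exp(-p)$. ∎

The series $\sum_\ell2\ell\cdot160^\ell(2\ell)!\,\ell^{-(2+\varepsilon)\ell}$ converges. So Lemmas 7 and 8 together give our main result.

**Theorem 9.** *For every $\varepsilon>0$ there is a $K$ such that every graph $G$ of maximum degree at most 5 satisfies*

$$
K^{-1}\sum_C|C|^{-(2+\varepsilon)|C|}\ \le\ \ln\frac{\operatorname{vol}\mathscr Q(G)}{\operatorname{vol}\mathscr P(G)}\ \le\ K\sum_C|C|^{-(2-\varepsilon)|C|},
$$

*where $C$ ranges over the cycles of $G$.*

## 6. Asymptotics

We first determine when $\mathscr Q$ is asymptotically exact in the sense of Lee and Morris.

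**Corollary 10.** *Along a sequence of graphs of maximum degree at most 5, we have $(\operatorname{vol}\mathscr P/\operatorname{vol}\mathscr Q)^{1/d}\to1$ if and only if $\nu_\ell/n\to0$ for every fixed $\ell$.*

*Proof.* We have $n\le d\le7n/2$ and $\nu_\ell/n\le5^\ell$. Apply Theorem 9 and dominated convergence. ∎

Under a mild condition on the girth, the $d$-th root can be dropped.

**Corollary 11.** *Fix $\varepsilon>0$. For graphs of maximum degree at most 5 and girth at least $(\frac12+\varepsilon)\ln n/\ln\ln n$,*

$$
\operatorname{vol}\mathscr P(G)/\operatorname{vol}\mathscr Q(G)\to1\qquad(n\to\infty).
$$

*With any constant below $\frac12$ in place of $\frac12+\varepsilon$, the ratio can tend to 0.*

*Proof.* For girth $g\to\infty$, Theorem 9 and $\nu_\ell\le5^\ell n$ give $\operatorname{gap}(G)\le n\,g^{-(2-o(1))g}$. For $\lfloor n/g\rfloor$ disjoint $g$-cycles, padded with isolated vertices, it gives $\operatorname{gap}(G)\ge n\,g^{-(2+o(1))g}$. If $g\sim a\ln n/\ln\ln n$, then $g^g=n^{a+o(1)}$. ∎

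In particular, Corollary 11 applies to cubic expanders of logarithmic girth.

For long cycles, the $d$-th root of the volume tends to $\sqrt2/\pi$ (see [12]). We now find the corresponding constants for regular graphs of degree $\Delta$. The method is a monotone tree recursion whose fixed point solves a differential equation. Gamarnik and Ramanan [5] used such a method for the relaxed stable-set polytope.

Fix $\Delta\ge2$, and put

$$
\kappa_\Delta:=\int_0^1\frac{dt}{\sqrt{1-t^\Delta}}=\frac1\Delta B\Big(\frac1\Delta,\frac12\Big),
\qquad
(\mathcal Tf)(u):=\frac{\int_0^1\min\{u,v\}f(v)\,dv}{\int_0^1vf(v)\,dv},
$$

where $B$ is the beta function. For positive functions on $(0,1]$, write $f\preceq g$ if $g/f$ is nondecreasing. A *message of depth 0* is a function with $f(1)=1$ and $1\preceq f\preceq\mathrm{id}$. An example is $u\mapsto\min\{u,v\}/v$. A *message of depth $D+1$* is a function $\mathcal T(f_1\cdots f_{\Delta-1})$, where the $f_p$ are messages of depth $D$.

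**Lemma 12.** *There is a function $\chi$ that is a message of every depth, and messages of depth $D$ converge to $\chi$ in $L^1$, uniformly, as $D\to\infty$. With $\mu:=\Delta\kappa_\Delta^2/2$,*

$$
\int_0^1\min\{u,v\}\chi(v)^{\Delta-1}dv=\frac{\chi(u)}\mu,\qquad I:=\int_0^1\chi^\Delta=\frac2{\Delta+2}.
$$

*Proof.* The function $\mathcal Tf$ is nondecreasing and concave, and it vanishes at 0. So $1\preceq\mathcal Tf\preceq\mathrm{id}$. The $2\times2$ minors of the kernel $\min\{u,v\}$ are nonnegative, so $\mathcal T$ preserves $\preceq$ by the Cauchy–Binet formula.

Iterate $f\mapsto\mathcal T(f^{\Delta-1})$, starting from $1$ and from $\mathrm{id}$. Both sequences are monotone in $\preceq$, and their $D$-th terms enclose every message of depth $D$. For functions equal to 1 at 1, the relation $f\preceq g$ implies $f\ge g$. So both sequences converge, pointwise and in $L^1$, to fixed points. It remains to show that the fixed point is unique, and to evaluate it.

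A fixed point satisfies $\chi''=-\mu\chi^{\Delta-1}$, where $1/\mu=\int_0^1v\chi(v)^{\Delta-1}dv$. It also has $\chi(0)=0$, $\chi(1)=1$, $\chi'(1)=0$, and $\chi'>0$ on $[0,1)$. Hence

$$
\chi'^2=\frac{2\mu}\Delta(1-\chi^\Delta),
\qquad\text{and so}\qquad
\int_0^{\chi(u)}\frac{dt}{\sqrt{1-t^\Delta}}=u\sqrt{2\mu/\Delta}.
$$

Setting $u=1$ determines $\mu$, and then $\chi$. Finally, integration by parts gives $\mu I=\int_0^1\chi'^2=(2\mu/\Delta)(1-I)$. ∎

**Theorem 13.** *For $\Delta\in\{2,3,4,5\}$ and $\Delta$-regular graphs with girth tending to infinity,*

$$
\operatorname{vol}(\mathscr P(G))^{1/d}\ \longrightarrow\ \Big(\frac2{\Delta+2}\Big)^{\frac2{\Delta+2}}\Big(\frac{\Delta+2}{2\Delta\kappa_\Delta^2}\Big)^{\frac\Delta{\Delta+2}} .
$$

*The same formula holds for $\mathscr Q(G)$ for every $\Delta\ge2$.*

*Proof.* By Corollary 10, it suffices to treat $\mathscr Q(G)$. In the integral of Lemma 1, replace the factors $\min\{u_i,u_j\}$ by $\chi(u_i)\chi(u_j)/(\mu I)$, one edge at a time.

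Consider the step at $ij$, and suppose that the vertices within distance $D+1$ of $\{i,j\}$ induce a tree. Fix the variables at distance more than $D$, and integrate out the others, apart from $u_i$ and $u_j$. Apart from a constant and the factor of $ij$, what remains is $F_i(u_i)F_j(u_j)$. Here $F_i$ and $F_j$ are products of $\Delta-1$ messages of depth $D$. (An edge that has already been replaced passes on the message $\chi$.)

If $F_i=F_j=\chi^{\Delta-1}$, then the double integral is $I/\mu$ both before and after the replacement. By Lemma 12, each step thus changes the whole integral by a factor $1+o(1)$, uniformly, as the girth grows. The final integral is $I^n(\mu I)^{-m}$. Hence

$$
\operatorname{vol}\mathscr Q(G)=I^n(2\mu I)^{-m}\exp(o(m)).
$$

Now use $m=\Delta n/2$. ∎

For $\Delta=2$ we recover $\sqrt2/\pi\approx0.4502$. For $\Delta=3,4,5$, the limits are approximately $0.4141$, $0.3989$ and $0.3923$.

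## 7. Random regular graphs

Fix $\Delta\in\{3,4,5\}$, and let $G_n$ be a uniformly random $\Delta$-regular graph on $n$ vertices, with $\Delta n$ even. We use three standard facts (see [17]).

- For fixed $L$, the counts $\nu_3,\ldots,\nu_L$ converge jointly in distribution to independent Poisson variables $\nu^*_\ell$ with means $(\Delta-1)^\ell/(2\ell)$.
- The mean of $\nu_\ell(G_n)$ is $O(\Delta^\ell)$, uniformly in $n$ and $\ell$.
- For fixed $k$, with probability tending to 1, no subgraph on at most $k$ vertices has more edges than vertices.

With $\chi$ as in Lemma 12 and $C_\ell$ the $\ell$-cycle, define

$$
\theta_\ell:=\int_{\mathscr P(C_\ell)}\prod_i\chi(u_i)^{\Delta-2}\Big/\int_{\mathscr Q(C_\ell)}\prod_i\chi(u_i)^{\Delta-2}\ \in(0,1).
$$

The graph $G_n$ is never series-parallel, so $\mathscr M(G_n)\neq\mathscr P(G_n)$. Nevertheless, all the remaining facets together remove a vanishing fraction of the volume.

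**Theorem 14.** *As $n\to\infty$,*

$$
\frac{\operatorname{vol}\mathscr P(G_n)}{\operatorname{vol}\mathscr M(G_n)}\to1\ \text{ in probability},
\qquad
\frac{\operatorname{vol}\mathscr P(G_n)}{\operatorname{vol}\mathscr Q(G_n)}\to\prod_{\ell\ge3}\theta_\ell^{\,\nu_\ell^*}\ \text{ in distribution},
$$

*and the product is almost surely positive.*

*Proof.* Take $\delta=1/7$ in §4, and fix integers $L\ge\lambda_0$ and $D\ge1$. Call a cycle *short* if it has at most $L$ edges. Let $\mathscr M_L$ be the part of $\mathscr Q(G_n)$ satisfying the odd-cycle inequalities of the short cycles. Let $S$ be the set of vertices of short cycles, and let $H$ be $G_n$ without the edges of short cycles. For this $H$ we have $U=\emptyset$.

With probability tending to 1, the short cycles are disjoint, and their $(D+1)$-neighborhoods are disjoint and contain no other cycle. Fix such a graph. Distinct vertices of $S$ are then more than $D$ apart in $H$.

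Let $A$ be the event that every path of $H$ with $D$ edges that starts in $S$ has $c(\gamma)\ge5\pi/\eta$. We claim that a point of $\mathscr M_L$ satisfying $A$ and every $A_v$ lies in $\mathscr P(G_n)$.

Take the vectors of Lemma 5. By $A$, the $\xi_i$ with $i\in S$ are orthonormal. Also, for each edge $jk$ of $H$, all but at most one of them are orthogonal to both $\xi_j$ and $\xi_k$. Otherwise two vertices of $S$ would be joined in $H$ by a path with $c(\gamma)<4\pi/\eta+1$.

Since the point is in $\mathscr M_L$, there are binary variables $(X_i)_{i\in S}$ with the required moments on the short cycles. Given these, draw $Z_i$ from the standard normal law conditioned on $Z_i\le h_i$ if $X_i=1$, and on $Z_i>h_i$ otherwise. Each $Z_i$ is then standard normal, although the $Z_i$ need not be jointly normal. Let $Z'$ be an independent standard Gaussian vector in the orthogonal complement of $\{\xi_i:i\in S\}$ within the span of all the vectors. Put

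$$
Z:=Z'+\sum_{i\in S}Z_i\xi_i .
$$

Threshold $\langle Z,\xi_j\rangle$ at $h_j$, as in Lemma 2. On $S$, this returns the $X_i$. An edge of $H$ involves at most one $Z_i$, so its two ends have the same joint law as when $Z$ is standard Gaussian. Thus all moments are correct, and the claim is proved.

By the claim, Lemmas 3 and 6, and (8),

$$
\frac{\operatorname{vol}(\mathscr M_L\setminus\mathscr P)}{\operatorname{vol}\mathscr Q}
\le150\sum_{\ell>L}\nu_\ell\,\ell^{\,1-10\ell/7}+|S|\,5^D\Big(\frac{40\pi}{\eta D}\Big)^{2D}.\tag{13}
$$

Average over $G_n$, and let $n$, $D$ and $L$ tend to infinity, in that order. The mean of the left side tends to 0. By Theorem 9, the mean of $\operatorname{gap}(G_n)$ is bounded. Since $\mathscr P\subset\mathscr M\subset\mathscr M_L$, the first assertion follows.

For the second, condition on the $u_j$ at distance more than $D$ from $S$. The coordinates of different short cycles are then independent. On a short cycle $C$, their density on $\mathscr Q(C)$ is proportional to a product of $\Delta-2$ messages of depth $D$ at each vertex. By Lemma 12, $\operatorname{vol}\mathscr M_L/\operatorname{vol}\mathscr Q$ converges in distribution to $\prod_{\ell\le L}\theta_\ell^{\nu_\ell^*}$. Now let $L\to\infty$ and use (13). The limit is almost surely positive because $\operatorname{gap}(G_n)$ has bounded mean. ∎

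## 8. Higher degrees

Some bound on the degree is necessary. In denser graphs, a random point of $\mathscr Q(G)$ is separated from $\mathscr P(G)$ by an inequality that involves all of the edges.

**Theorem 15.** *There is a constant $a>0$ such that every graph of average degree at least 11 satisfies*

$$
\operatorname{vol}\mathscr P(G)/\operatorname{vol}\mathscr Q(G)\le3\exp(-am).
$$

*Proof.* We have $n\le2m/11$. Put $b:=0.84$. We exclude three events, each with probability exponentially small in $m$.

First, for $0<s<1$, the substitution $u_i\mapsto(1-s)u_i+s$ maps the unit cube into itself. By Lemma 1,

$$
\mathbb E\prod_e(1-s+s/u_e)\le(1-s)^{-n}.
$$

The function $\ln(1-s+s/u)$ is convex and decreasing in $u$. So the product is at least $(1+4s/21)^m$ whenever $\sum_eu_e\le bm$. Since $4/21>2/11$, a small fixed $s$ shows that this event is exponentially unlikely.

Second, put $z_e:=1-2x_i-2x_j+4y_e$ for $e=ij$. At the vertices of $\mathscr P(G)$, we have $z_e=\pm1$. At the random point, Lemma 1 gives $z_e=\bar z_e(x)+u_e\zeta_e$, where the $\zeta_e$ are uniform on $[-1,1]$, independent of each other and of $x$. Define the affine function

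$$
\Lambda(z):=\sum_e\Big(\tfrac12\ln(1-b^2\zeta_e^2)+z_e\operatorname{artanh}(b\zeta_e)\Big).
$$

At a fixed vertex of $\mathscr P(G)$, the variable $\exp\Lambda=\prod_e(1+b\zeta_ez_e)$ has mean 1. So $\Lambda\le0.127m$ on all of $\mathscr P(G)$, except with probability at most $2^n\exp(-0.127m)\le\exp(-0.0009m)$.

Third, fix $x$ with $\sum_eu_e\ge bm$. At the random point itself, $\Lambda$ is a sum of $m$ independent, uniformly bounded terms. The terms involving $\bar z_e$ have mean zero, so the mean of $\Lambda$ is at least

$$
m\,\mathbb E\Big(\tfrac12\ln(1-b^2\zeta_e^2)+b\zeta_e\operatorname{artanh}(b\zeta_e)\Big)
=m\sum_{k\ge1}\frac{b^{2k}}{(2k-1)2k(2k+1)}>0.1275\,m .
$$

Three terms of the series suffice for the last inequality. By Hoeffding's inequality, $\Lambda>0.127m$ at the random point, except with exponentially small probability.

Outside these three events, the random point is not in $\mathscr P(G)$. ∎

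There are 11-regular graphs of arbitrarily large girth. So the upper bound of Theorem 9 and Corollary 10 both fail for maximum degree 11.

## 9. Future work

Let $\Delta^*$ be the largest degree bound under which growing girth forces $(\operatorname{vol}\mathscr P/\operatorname{vol}\mathscr Q)^{1/d}\to1$. We have shown that $5\le\Delta^*\le10$, and we have not determined its value. To reach degree 6 by our argument, one would need $1/5$ in place of $1/4$ in Lemma 3. Our proof of that lemma conditions on the worst possible surroundings of a vertex, so averaging over them is a natural first step. It may also be necessary to go beyond thresholded Gaussians.

Our constants are very large, so Theorem 9 gives no practical estimate for small graphs. It would be useful to have good constants for cubic graphs. Finally, the exact formula for a single cycle suggests a sharper form of the theorem. Is there a constant $K$ such that $\operatorname{gap}(G)\le\sum_CK^{|C|}/(2|C|)!$ for all graphs of maximum degree at most 5? Lemma 8 already gives a lower bound of this shape.
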